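# Permuting Lists with One-Recursive Prolog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-recursive Prolog programs were proposed as a natural class to be learned from examples, and their richness has been judged by the textbook programs they cover. In this paper, we ask what these programs can do if, like `append` and `reverse`, they only move the items of a list around. We show that they compute exactly the families of permutations computable in logarithmic space. If, again like `append` and `reverse`, they have one output and use every variable exactly once, they compute exactly the families generated from rotation by composition, application to the tail, and folding. These latter programs cannot inspect, create, copy or discard an item, and they hold only one long list. We prove that their equivalence is nevertheless undecidable. Hence there is no computable bound on the length of the examples needed to learn them.

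## 1. Introduction

A learner of logic programs searches a restricted class of hypotheses, so it is important to know what the class contains and which examples tell its members apart. Krishna Rao [14] introduced *one-recursive* programs, which recurse on their leftmost argument and then call at most one auxiliary predicate. His algorithm infers `reverse`, inventing `append` on the way, from lists of at most two items. These two programs never look at an item. For such programs, one example with distinct items settles all inputs of the same length (cf. [3]). Which permutations can such programs perform, and how many lengths must a learner see?

Earlier characterizations of similar languages concern data that can be read. Hofmann [11] showed that his non-size-increasing language captures computations in polynomial time and linear space. The strongest completeness theorem for it, due to Hofmann and to Glover and Hoffmann [9], reaches all non-size-increasing polynomial-time functions. It uses higher-order functions and items that can be tested and copied. Jones [12] characterized logarithmic space by tail-recursive programs that read a list but cannot build one. Our programs have no symbols to write and no spare list cells. They must compute with the very items that they have to deliver in the right order. We show that they still reach every logspace family of permutations (Theorem 2).

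Equivalence is decidable for single-pass list programs [1]. For expressions built with iterated sums, a bounded number of tests decides it [15]. It is undecidable for nested loop programs [16] and for polyregular programs of higher-order type [5]. Bojańczyk [4] observes that even a non-size-increasing fold can simulate a counter machine, by keeping the counters in the lengths of lists. That method is not available for programs of the form of `reverse`, which we call *tight*. There, every call returns as many items as it received, and all its inputs but one have bounded length. We describe tight programs algebraically (Theorem 1) and prove that their equivalence is undecidable all the same (Theorem 3). The computation is carried by the position of a single item, which the program never observes.

## 2. Preliminaries

We recall the definitions of [14] for programs whose arguments are lists of items. An atom $p(\mathbf s;\mathbf t)$ has inputs $\mathbf s$ and outputs $\mathbf t$. The *parametric size* of a term is given by $\|X\|=X$ for a variable, $\|[\,]\|=0$ and $\|[H|L]\|=1+\|H\|+\|L\|$. It is additive on sequences. The *size* $|t|$ results from putting 1 for every variable.

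Choose a set of input positions for each predicate. Let $LI(A)$ be the inequality saying that the chosen inputs of the atom $A$ have at least the parametric size of its outputs. A program is *linearly-moded* if, for some choice, every clause $A_0\leftarrow A_1,\dots,A_k$ with $A_j=p_j(\mathbf s_j;\mathbf t_j)$ satisfies the following:

1. $LI(A_1),\dots,LI(A_{j-1})$ imply $\|\mathbf s_0\|\ge\|\mathbf s_j\|$ for each $j\geq 1$;
2. $LI(A_1),\dots,LI(A_k)$ imply $LI(A_0)$.

**Definition 1** ([14]) A well-typed linearly-moded program without mutual recursion is *one-recursive* if each clause has the form
$$p(\mathbf s_0;\mathbf t_0)\leftarrow \mathit{builtins},\ p(\mathbf s_1;\mathbf t_1),\dots,p(\mathbf s_k;\mathbf t_k)\qquad(k\ge0),$$
possibly followed by one auxiliary call $q(\mathbf s;\mathbf t)$, where

- (a) each $\mathbf s_i$, $i\ge1$, is $\mathbf s_0$ with its leftmost term `[X|Xs]` replaced by `Xs`;
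- (b) each term of $\mathbf s_0$ is a variable, `[]`, or `[H|L]` with variables `H`, `L`, and $|\mathbf s_0|\ge|\mathbf t_0|$;
- (c) $\mathbf t_1,\dots,\mathbf t_k$ consist of distinct variables that do not occur in $\mathbf s_0$.

A variable is *produced* in an input of the head or an output of the body. It is *consumed* in any other place.

**Definition 2** A one-recursive program on lists is

- *pure* if it has no builtins and no function symbols except the two list constructors, each variable is produced exactly once (before it is consumed), and each predicate has at most one output tuple for each input tuple;
- *plain* if it is pure, each predicate has exactly two clauses, with inputs $([\,],\mathbf Y)$ and $([X|Xs],\mathbf Y)$ for a sequence $\mathbf Y$ of variables, the outputs of body atoms are variables, and each variable is consumed at most once;
- *tight* if it is plain, each predicate has one output, and each variable is consumed exactly once.

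**Example 1** The following program is tight.

```
app([], Ys; Ys) ←
app([X|Xs], Ys; [X|Zs]) ← app(Xs, Ys; Zs)
rev([]; []) ←
rev([X|Xs]; Zs) ← rev(Xs; Ys), app(Ys, [X]; Zs)
```

**Remark:** Well-typed clauses of the plain form, without mutual recursion, define total functions. They are linearly-moded when all inputs are chosen, because the only list cell that a clause can build is the one holding `X`. So the only size condition to check below is $|\mathbf s_0|\ge|\mathbf t_0|$, which can be read off the heads.

**Notation:** The positions of a list of length $n$ are numbered from 0 (the last item, or *bottom*) to $n-1$ (the head, or *top*). We regard the symmetric group $S_n$ on these positions as a subgroup of $S_{n+1}$, and we compose from right to left.

**Definition 3** A *family* is a sequence $g=(g_n)_{n\ge0}$ with $g_n\in S_n$. A program *computes* $g$ if its target predicate has one input and one output and, on every list of length $n$, moves the item at position $i$ to position $g_n(i)$. The family is *logspace* if $g_n(i)$ is computable from $n$ and $i$ in space $O(\log n)$.

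## 3. Tight programs and shuffles

**Definition 4** The *rotation* $\rho$ moves the top item to the bottom: $\rho_n(i)=i+1\bmod n$. *Product*, *tail* and *fold* are defined by
$$(gh)_n=g_nh_n,\qquad (Tg)_n=g_{n-1},\qquad (Fg)_n=g_ng_{n-1}\cdots g_1 .$$
A *shuffle* is a family obtained from $\rho$ by these three operations.

**Example 2** Reversal is the shuffle $\mathit{rev}=F\rho$. The identity is $\mathit{rev}^2$, and $\rho^{-1}=\mathit{rev}\,\rho\,\mathit{rev}$. The shuffle $s=T(\rho^{-1})\rho$ exchanges the top two items when $n\ge2$.

Inversion is not one of the operations. Whenever we use the inverse of a shuffle, we must construct it.

**Lemma 1** *For $\tau\in S_k$, the family that applies $\tau$ to the bottom (or top) $k$ positions if $n\ge k$, and is the identity otherwise, is a shuffle. A family that differs from a shuffle at only finitely many $n$ is a shuffle.*

*Proof.* The involution $\mathit{rev}\,(T^js)\,\mathit{rev}$ is the transposition $(j\ \,j{+}1)$ for $n\ge j+2$ and the identity otherwise. Conjugating the one with $j=k-2$ by those with $j\le k-2$ gives the first claim for all transpositions, and hence for all $\tau$. Conjugation by $\mathit{rev}$ moves them to the top. Finally, "$\tau$ if $n\ge k$" times "$\tau^{-1}$ if $n\ge k+1$" acts only at $n=k$. ∎

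Composition is not immediate for our programs, since a clause has only one auxiliary call. Call $g$ *admissible* for a class of programs if $fg$ is computed in the class whenever $f$ is. Admissible families are closed under products. In our classes they are also computed, as we may take the identity for $f$.

**Lemma 2** *The following hold both for tight and for plain programs. (1) If $h$ is computed, then $Th$ is admissible. (2) Every shuffle is admissible.*

*Proof.* The following clauses compute $f\cdot Th$, which proves (1).

```
p([]; []) ←             p([X|Xs]; O) ← c([X], Xs; O)
c([], L; O) ← h(L; O)   c([X|E], L; O) ← c(E, L; Z), f([X|Z]; O)
```

The next clauses compute $f\rho$, so $\rho$ is admissible.

```
p([]; []) ←             p([X|Xs]; O) ← q(Xs, [X]; O)
q([], W; W) ←           q([Y|Ys], W; O) ← c([Y], W, Ys; O)
c([], W, L; O) ← app(L, W; O)
c([Y|E], W, L; O) ← c(E, W, L; Z), f([Y|Z]; O)
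```

If $h$ is admissible, then $Fh$ is computed by

```
p([]; []) ←             p([X|Xs]; O) ← p(Xs; Z), h([X|Z]; O)
```

It is then admissible by (1), since $Fh=h\cdot T(Fh)$. Now (2) follows by induction on the construction of the shuffle. ∎

**Theorem 1** *A family is computed by a tight program if and only if it is a shuffle.*

*Proof.* One direction is Lemma 2. For the other, take a predicate $p$ of a tight program. Declare one input *free* and fix the lengths of the others, with sum $c$. Concatenate the fixed inputs in order, followed by the free one. Then $p$ permutes the resulting list in a way that depends only on its length $n\ge c$. We show that these permutations agree with a shuffle, by induction along the order in which predicates call each other. By Lemma 1, it is enough to consider large $n$.

Call the *final part* of a clause what it does after its recursive call, or all of it if there is no such call. The final part receives `X` (if any) and some lists, just one of which has unbounded length. It distributes them among the inputs of the auxiliary predicate, except that `X` may be kept and put on top of the result. So it acts as $ga$ or $(Tg)a$, where $a$ is a fixed permutation of boundedly many top positions. Here $g$ is a shuffle by induction, or the identity if there is no auxiliary call. Thus the final part acts as a shuffle, which settles the non-recursive clauses.

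Now let the clause be recursive, with final part $g$. If the first input is not free, $p$ acts as $g\cdot Tg'$, where $g'$ is the action of $p$ when its first input is one item shorter. Induction on that length applies.

If the first input is free, use Lemma 1 to make $g_m$ the identity for $m<c$, and to make $g_c$ the action of $p$ when its first input is empty. Then $p$ acts as $(Fg)\rho^c$. ∎

**Corollary 1** *If a tight program computes $g$, then the sign of $g_n$ is eventually periodic in $n$, with period a power of two. In particular, no tight program exchanges the top two items when $3\mid n$ and does nothing otherwise.*

*Proof.* The property holds for $\rho$ and is preserved by products and by $T$. Applying $F$ at most doubles the period. ∎

## 4. Pure programs and logarithmic space

**Lemma 3** *Every family computed by a pure program is logspace.*

*Proof.* No variable is produced twice, so unification never compares items. For each call, the input lengths therefore determine its success, its output lengths, and the origin of each output item. Different successful derivations give the same origins, since they agree on inputs with distinct items. By linear-modedness, all lengths are at most $n$.

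We compute these data in space $O(\log n)$, by induction along the calling order. Recursive calls change only the first input. So we let its length $j$ run upwards from 0, keeping only the result for $j-1$, which is either failure or a tuple of lengths. The result for $j$ is found by trying the clauses with the subroutines for the auxiliary predicates.

An output position at level $j$ is traced back either to an input or to an output position at level $j-1$, with lengths recomputed as needed. This gives $g_n^{-1}$, and a search gives $g_n$. ∎

For the converse we use an intermediate language.

**Definition 5** *Commands* act on registers $R_0,\dots,R_r$, which hold lists.

- $\mathit{skip}$ does nothing.
- $\mathit{move}(i,j)$, $i\ne j$, moves the top item of $R_i$, if any, onto $R_j$.
- $\mathit{if}(i,C,C')$ runs $C$ if $R_i$ is empty, and $C'$ otherwise.
- $\mathit{for}(i,j,C)$ sets the contents of $R_i$ aside, leaving it empty. It then pushes these items onto $R_j$, bottom first, and runs $C$ after each push.
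- $C;C'$ does nothing if $R_0$ is empty. Otherwise it sets the top item of $R_0$ aside, runs $C$, pushes the item back onto $R_0$, and runs $C'$.

Commands terminate and lose no items. If $R_0$ is long enough and is not otherwise used, the semicolon is ordinary sequencing.

**Lemma 4** *For every command $D$ there is a plain program in which $p_D([\,],\mathbf R;\mathbf R')$ holds exactly when $D$ transforms the register contents $\mathbf R$ into $\mathbf R'$.*

*Proof.* Let `Y`, `Z`, `V` be tuples of variables indexed by $0,\dots,r$, and let `Y{i:=t}` denote replacement of a component. Each $p_D$ has the unused clause `pD([X|Xs], Y; Y) ←`. Its other clause is `pD([], Y; Y) ←` for $\mathit{skip}$. For the remaining commands it is

```
pD([], Y; V) ← d(Yi, Y{i:=[]}; V)
```

with $i=0$ for the semicolon. The new predicate `d` is defined as follows.

```
move:  d([], Y; Y) ←
       d([X|Xs], Y; Y{i:=Xs, j:=[X|Yj]}) ←
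if:    d([], Y; V) ← pC([], Y; V)
       d([X|Xs], Y; V) ← pC'([], Y{i:=[X|Xs]}; V)
for:   d([], Y; Y) ←
       d([X|Xs], Y; V) ← d(Xs, Y; Z), pC([], Z{j:=[X|Zj]}; V)
C;C':  d([], Y; Y) ←
       d([X|Xs], Y; V) ← e([X], Y{0:=Xs}; V)
       e([], Y; V) ← pC([], Y; V)
       e([X|Xs], Y; V) ← e(Xs, Y; Z), pC'([], Z{0:=[X|Z0]}; V)
```

Correctness follows by induction on $D$. ∎

Items that drive a loop cannot be rearranged by that loop. We therefore begin with permutations that leave a quarter of the list alone.

**Lemma 5** *There is an absolute constant $c$ with the following property. If $h$ is logspace, and $h_m$ fixes every position below $m/4$ for all large $m$, then $T^ch$ is admissible for plain programs.*

*Proof.* We first build a command $C$ that does not mention $R_0$. Under ordinary sequencing it will apply $h_m$ to a list of large length $m$ in $R_1$, the other registers being initially empty.

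*Splitting the list.* The bottom item of a register can be extracted as follows. Loop its items onto an empty register, diverting the first to arrive into another empty register, and then loop the rest back.

Extract the bottom item of $R_1$ and use it as a *token*. Its location among some dedicated registers represents a finite control. Loop the rest of $R_1$ onto a register *Deck*. In every fourth round, extract the bottom item of *Deck* and push it onto a register *Fuel*. The token and *Fuel* now hold the bottom $\lceil m/4\rceil$ items in order, *Deck* holds the others in order, and the control knows $m\bmod4$.

*A machine that permutes Deck.* The machine has a finite control and uses only moves and emptiness tests. It deals *Deck* cyclically onto $k$ piles and remembers where the deal ends. Each pile has a partner register. Moving items between a pile and its partner preserves their order, so the height of a pile can serve as a counter.

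A Turing machine working in space $O(\log m)$ is simulated by a fixed number $k_0$ of counters bounded by $\sqrt m$ (cf. [8]). To see this, split each half of the tape into sufficiently many interleaved stacks and store each stack as a number. Take $k=k_0+2$. The space needed below does not depend on $k$, and for large $m$ the piles are high enough.

The simulated Turing machine finds $m$ by counting an idle pile. It can exchange any two specified items in different piles. To do so, it transfers any counters held in these two piles to idle piles, adjusts the two heights so that the items are on top, and exchanges the tops. Two items in the same pile are exchanged by three such operations.

For each position $a$ that is least in its cycle of $h_m$, it exchanges the contents of position $a$ with those of $h_m(a),h_m^2(a),\dots$ in turn, once around the cycle. This is the usual cycle-leader method [7], and it applies $h_m$. Finally the machine refills the piles and undoes the deal. It halts, and it has polynomially many combinations of state and heights, so it takes polynomially many steps.

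*Running the machine.* One step is a command $L_0$: a tree of tests with at most two moves at each leaf, one of them for the token. It does nothing once the machine has halted. Following Hofmann's use of loops that return their resources [11], put $L_{d+1}=\mathit{for}(\mathit{Fuel},\mathit{Fuel},L_d)$. With $u$ items in *Fuel*, $L_d$ performs $\binom{u+d-1}{d}$ steps and restores *Fuel*. A fixed $d$ therefore suffices.

After $L_d$, the command $C$ puts the token, *Fuel* and *Deck* back onto $R_1$. It then loops all remaining registers other than $R_0$ onto $R_1$, so that all items end there even when $m$ is small.

*Supplying $R_0$.* Bracket sequences to the right, so that each sequence sets aside only one item at a time. Sequences in $C$ are nested to a depth at most $c_0$, an absolute constant. Hence $c_0$ items in $R_0$ suffice for $C$. Put
$$I_0=\mathit{for}(0,1,\mathit{skip}),\qquad I_{j+1}=I_j;\mathit{skip},\qquad D=(I_{c_0};C);I_0 .$$
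Start $D$ with the input in $R_0$. It moves all but the top $c_0+2$ items to $R_1$, runs $C$, and puts these top items back onto $R_1$. A shorter input is just moved to $R_1$. Thus the clauses

```
p([]; []) ←
p([X|Xs]; V1) ← pD([], [X|Xs], [], ..., []; V0, V1, ..., Vr)
```

compute a family $g$ that equals $T^{c_0+2}h$ for large $n$. By Lemma 2, $Tg$ is admissible. By Lemma 1, $T^{c_0+3}h$ is $Tg$ times a shuffle, so it is admissible too. ∎

The following theorem gives the exact power of one-recursive programs as permuters of lists.

**Theorem 2** *For a family $\pi$, the following are equivalent:*

1. *$\pi$ is computed by a pure program;*
2. *$\pi$ is computed by a plain program;*
3. *$\pi$ is logspace.*

*Proof.* In view of Lemma 3, it remains to derive (2) from (3). Divide the positions into a bottom part $A$ and a top part $C$, each of size $\lfloor n/3\rfloor$, and a middle part $B$. Perform $\pi_n$ in three stages.

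1. Within $A\cup B$, move the items destined for $C$ to the highest positions, otherwise preserving order. They now lie in $B$, since $|B|\ge|C|$.
2. Within $B\cup C$, put every item destined for $C$ in its place, and fill $B$ with the others in order.
3. Within $A\cup B$, put every item in its place.

Each stage is logspace, by counting. Each fixes $A$ pointwise, possibly after conjugation by $\mathit{rev}$. So it suffices to show that a logspace family $b$ fixing $A$ pointwise is admissible.

With $c$ from Lemma 5, put $h_m(i)=b_{m+c}(i+c)-c$ for large $m$, and let $h_m$ be the identity otherwise. Then $h$ satisfies the hypothesis of that lemma, and $b=\rho^c(T^ch)\rho^{-c}$ for large $n$. Lemmas 1, 2 and 5 finish the proof. ∎

**Example 3** Plain programs can reverse a list exactly when its length is prime, or apply the bit-reversal permutation exactly when its length is a power of two. They can also compute the family in Corollary 1, so they are strictly stronger than tight programs.

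## 5. Equivalence of tight programs

We now make a shuffle simulate a counter machine. As in Conway [6], a configuration is a single number, which for us is the position of an item. We first obtain arithmetic on positions by taking commutators of 3-cycles, a device used by Barrington [2] and, for partial bijections, by Nekrashevych [18]. All constructions in this section are effective.

Write $n=8N+t$ with $0\le t<8$. For $i<N$ and $a<8$, we denote position $8i+a$ by $(i,a)$ and say that it lies in *cell* $i$ and on *track* $a$.

**Lemma 6** *The family "$s$ if $n$ is even, and the identity otherwise" is a shuffle. For $\tau\in S_8$, so are $\tau^{\rm top}$, which applies $\tau$ to the top cell if $8\mid n$ and is the identity otherwise, and $\tau^{\rm all}$, which applies $\tau$ to every cell.*

*Proof.* Put $\beta_0=\mathit{rev}\,s\,\mathit{rev}$ and $\beta_{j+1}=TF\beta_j$. For $n\ge2$, the $n$th component of $\beta_j$ is $(0\ 1)^{\binom{n-2}{j}}$. The functions $x\mapsto\binom xj\bmod2$ with $j<8$ have period 8 by Lucas' theorem. They are linearly independent, so they span all functions of period 8 over $\mathbb F_2$.

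Hence "$(0\ 1)$ if $2\mid n$" and "$(0\ 1)$ if $8\mid n$" are shuffles. Conjugating by the families of Lemma 1 and by $\mathit{rev}$, and taking products, gives the first two claims. Finally, $\tau^{\rm all}=F\tau^{\rm top}$. ∎

**Definition 6** A *map* is a sequence $\varphi=(\varphi_N)_{N\geq1}$, where $\varphi_N$ is a partial injection of $\{0,\dots,N-1\}$. A *set* is a map consisting of partial identities. For distinct tracks $a,b,c$, the family $\langle\varphi\rangle_{abc}$ is the identity unless $n=8N$. In that case it is the product of the disjoint 3-cycles
$$(i,a)\to(i,b)\to(\varphi_N(i),c)\to(i,a),\qquad i\in\operatorname{dom}\varphi_N .$$
The map $\varphi$ is *realized* if $\langle\varphi\rangle_{abc}$ is a shuffle.

The choice of tracks does not matter, by conjugation with $\tau^{\rm all}$. The inverse of $\langle\varphi\rangle_{abc}$ is its square. By Lemma 1, a realized map may be changed at finitely many $N$.

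**Lemma 7**

1. *The identity map is realized.*
2. *Realized maps are closed under inverse and composition, and under the union of two maps with disjoint domains and disjoint ranges. Realized sets are closed under Boolean operations and under images by realized maps.*
3. *If $\varphi$ is realized and the $\varphi_N$ have pairwise disjoint domains and pairwise disjoint ranges, then $\varphi^*_N=\varphi_1\cup\dots\cup\varphi_N$ is realized.*

*Proof.* (1) Let $x=(0\ 1)^{\rm all}$ and $y=\mathit{rev}\,(5\ 6)^{\rm all}\,\mathit{rev}$. Thus $y$ exchanges $8i+t+1$ and $8i+t+2$ for $i<N$. Put $z=(xy)^2$, whose inverse is $(yx)^2$.

For $t=0$, $z$ is the same 3-cycle of tracks $0,1,2$ in every cell. For $t=6$, it moves only positions congruent to $7,0,1$ modulo 8. For other $t$ it is trivial, as $x$ and $y$ commute. So the commutator of $z$ and $(2\ 3)^{\rm all}$ is trivial for $t\ne0$, and is the same 3-cycle in every cell for $t=0$.

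(2) The families $\langle\varphi\rangle_{abc}$ and $\langle\varphi\rangle_{abd}$ act alike on all the disjoint quadruples $(i,a),(i,b),(\varphi i,c),(\varphi i,d)$, and generate the alternating group there. Hence some word in them equals $\langle\varphi^{-1}\rangle_{cda}$.

For composition, take five distinct tracks and put $x=\langle\varphi\rangle_{abc}$ and $y=\langle\psi^{-1}\rangle_{dec}$. A 3-cycle of either meets at most one 3-cycle of the other, and only on track $c$. The cycle of $x$ indexed by $i$ does so exactly when $\psi\varphi(i)$ is defined. A calculation on five points gives
$$x\,(xyx^{-1}y^{-1})\,x^{-1}=\langle\psi\varphi\rangle_{abd}.\tag{1}$$
Disjoint unions correspond to products, and the complement of a set $A$ to $\langle\mathrm{id}\rangle_{abc}\langle A\rangle_{abc}^{-1}$. Intersections and images are compositions.

(3) The shuffle $F\langle\varphi\rangle_{abc}$ has order dividing 3 and agrees with $\langle\varphi^*\rangle_{abc}$ when $8\mid n$. Use it as $x$ in equation (1), with $\psi$ the identity. The result is trivial when $8\nmid n$, because $y$ is. ∎

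Call a map *simple* if it is a finite product of realized maps whose $N$th components are self-inverse permutations of $\{0,\dots,N-1\}$.

**Lemma 8** *Let $\theta$ be simple and let $\Theta=F\theta$. There is a shuffle $G_\theta$ that acts as $\Theta_N$ on each of the tracks 0 and 1, and fixes all other positions. If also $\Theta^{-1}=F\eta$ with $\eta$ simple, then $\Theta$ is realized.*

*Proof.* For a realized self-inverse $\iota$, the shuffle $\langle\mathrm{id}\rangle_{201}^{-1}\langle\iota\rangle_{201}$ acts as $\iota_N$ on tracks 0 and 1 when $n=8N$, and moves nothing else. Multiply these shuffles and apply $F$ to get $G_\theta$. For the second claim, $G_\theta\langle\mathrm{id}\rangle_{230}G_\eta=\langle\Theta\rangle_{230}$. ∎

The *truncation* of a partial injection of $\mathbb N$ is the map whose $N$th component consists of the pairs with both entries below $N$.

**Lemma 9** *The set $\{N-1\}$ is realized. For integers $a,a'\ge1$ and $b,b'\ge0$, so is the truncation of $aj+b\mapsto a'j+b'$ $(j\ge0)$.*

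*Proof.* We use Lemma 7 throughout. Let $q\ge2$.

*Successor.* The map $\sigma_N(i)=i+1\bmod N$ is realized, since $\rho\langle\mathrm{id}\rangle_{017}\rho^{-1}=\langle\sigma\rangle_{120}$. The set $\{N-1\}$ is realized by Lemma 6. Hence so are each set $\{j\}$, each transposition $(j\ \,j{+}1)$ of cells, and the truncation of $i\mapsto i+1$.

*Residue classes.* Let $\theta_N$ be the cycle $(0\ 1\cdots q{-}1)$ for $N\ge q$, and the identity otherwise. Lemma 8 with $\eta=\theta^{-1}$ shows that $\Theta=F\theta$ is realized. For $N\ge q$ we have $\Theta_N(0)=N+1\bmod q$. Intersect the image of $\{0\}$ with $\{j\}$, and move the result to the top cell by a power of $\sigma$. For any residue $e$, this realizes the set "$\{N-1\}$ if $N-1\equiv e\pmod q$, and empty otherwise". By Lemma 7(3), the set of all cells congruent to $e$ modulo $q$ is realized.

*Reflection.* Consider Monge's shuffle $\mu=F(\mathit{rev})$. By induction on $n$,
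$$\mu_n(n-1-2j)=j,\qquad\mu_n(n-2-2j)=n-1-j .$$
It follows that $\mu_n^{-1}\mu_{n-1}$ exchanges $n-1-2j$ and $n-2-2j$ whenever both are positions, and moves nothing else. Therefore $\mu^{-1}=F(\mathit{rev}\,P\,\mathit{rev})$, where $P=F(s\text{ if }n\text{ is even})$.

So $W=\mu\,\mathit{rev}$ and its inverse are shuffles, with $W_n(2j)=j$ and $W_n(2j+1)=n-1-j$. Let $E$ be the set of even cells. Then
$$W\langle E\rangle_{021}W^{-1}=\langle\varphi\rangle_{017},$$
where $\varphi_N(i)=N-1-i$ for $2i\le N-1$. Joining $\varphi$ with a restriction of $\varphi^{-1}$ realizes the whole reflection $i\mapsto N-1-i$.

*Conditions on $N$.* Intersect the class of $e$ modulo $q$ with the reflection of the class of $-e$, and take the union over $e$. The result contains all cells if $N\equiv1\pmod q$, and none otherwise. Hence a simple map stays simple if it is replaced by the identity for $N\not\equiv1\pmod q$.

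*Division.* Now let $\theta_N=\sigma_N$ for $N\equiv1\pmod q$, and let it be the identity otherwise. This map is simple, because $\sigma_N$ is the product of the reflections of $\{0,\dots,N-1\}$ and $\{0,\dots,N-2\}$. Put $\Theta=F\theta$. For $N=qJ+1$, induction on $J$ shows that $\Theta_N$ sends the sequence
$$qJ,\ \dots,\ 2q,\ q,\ 0,\ \text{followed by the non-multiples of $q$ in increasing order}$$
to $0,1,\dots,N-1$. In particular, $\Theta_N(0)=J$.

We have $\Theta^{-1}=F\eta$, where $\eta_N=\Theta_N^{-1}\Theta_{N-1}$. This is the identity unless $N=qJ+1$, and then it sends each term of the displayed sequence to its cyclic predecessor. Thus $\eta_N=\iota\,\sigma_N^{-1}\alpha$, where $\alpha$ is the cycle $(0\ \,q\cdots qJ)$ and $\iota$ exchanges $qj-1$ and $qj$ for $1\le j\le J$. The cycle $\alpha$ is the product of the reflections of $\{0,q,\dots,qJ\}$ and $\{0,q,\dots,q(J-1)\}$. All these involutions are realized by the preceding steps. So $\eta$ is simple, and $\Theta$ is realized.

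Restrict $\Theta\sigma$ to the top cell and to $N\equiv1\pmod q$. This gives the map whose component at $N=qJ+1$ is the single pair $qJ\mapsto J$. By Lemma 7(3), the truncation of $qj\mapsto j$ is realized. Composing its inverse with successors gives the truncation of $j\mapsto aj+b$. Composing one such map with the inverse of another proves the lemma. ∎

We use the following consequence of Morita's theorem [17]. Consider two-counter machines whose steps are determined by the state and by zero tests, change each counter by at most one, and form a partial injection on configurations. *The halting problem for these machines, from a given configuration, is $\Sigma^0_1$-complete.*

A fold can now run such a machine on all positions at once. But the list grows during a fold, so many runs are cut off at its top and scramble the items. We do not know how to invert the resulting shuffle. Instead, we attach a clock that brings certain items back to their starting cells at an exact time, unless the machine halts. Their return can be expressed by a commutation, whatever happens to the other items.

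**Theorem 3** *Equivalence of tight programs is undecidable. More precisely, it is $\Pi^0_1$-complete to decide whether two tight programs compute the same family.*

*Proof.* Membership in $\Pi^0_1$ is clear. Let $M$ be a machine as above, with initial counter values $m_1,m_2$. Replace each state by a chain of three states, so that the number of configurations in a halting run is a multiple of 3.

*The clock.* It has two counters and a bit saying which one is active. Let $a$ be the value of the active counter and $b$ that of the other. A *tick* requires $a\ge1$. It subtracts 1 from $a$, adds 2 to $b$, and exchanges their roles if $a$ has become 0.

A tick is injective, since afterwards the inactive counter is 0 exactly when the roles were exchanged. After $u-1$ ticks from $(1,0)$, where $2^j\le u<2^{j+1}$, we have
$$(a,b)=\bigl(2^{j+1}-u,\ 2(u-2^j)\bigr).\tag{2}$$

*The combined machine.* A configuration is a pair $\gamma=(z,x)$. The state $z$ consists of a state of $M$ and the clock bit, and $x$ is a positive integer. The exponents of $3,5,7,11,13$ in $x$ are, in order, a further counter $d$, the two clock counters and the two counters of $M$. Put $Q=3\cdot5\cdot7\cdot11\cdot13$, so that $Q^2<2^{28}$. The step $\psi$ has two rules.

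- (A) If $2^{28}\mid x$, $d=0$, $a\ge1$ and $M$ can move, then divide $x$ by $2^{28}$, tick, and perform the move of $M$.
- (B) If $2^{28}\nmid x$ and $a\ge1$, then decrease $a$ by 1 and increase $d$ by 1.

Each rule is injective. Their images have $d=0$ and $d\ge1$ respectively, so $\psi$ is injective. Both rules strictly decrease $x$.

A *start* is a configuration with the initial state (in which the counter at 5 is active) and with
$$x=5\cdot11^{m_1}13^{m_2}(1+Qk),\qquad k\ge0 .$$
It has $d=0$ and $a+b=1$, so it has no predecessor. Let $f$ be the largest integer with $2^{28f}\mid x$. As $Q$ is odd, $f$ is unbounded over all starts. Let $\ell$ be the number of configurations in the run from a start.

If $M$ does not halt, rule (A) applies $f$ times. Let $2^j\le f+1<2^{j+1}$. By equation (2), rule (B) then applies $2^{j+1}-(f+1)$ times. So $\ell=2^{j+1}$, and $2\ell$ divides $4x$, because $j\le f$.

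If $M$ halts and $f$ is large, the run stops when $M$ does. Then $3\mid\ell$, whereas $3\nmid x$.

*From runs to cycles.* Choose a power of two $K\ge4$ that is at least twice the number of states. Number the states from 0, beginning with the initial one. Give $\gamma=(z,x)$ the two cells
$$\gamma^+=Kx-2z,\qquad\gamma^-=Kx-2z-1 .$$
Let $\iota_1$ exchange $\gamma^+$ and $\psi(\gamma)^-$ whenever $\psi(\gamma)$ is defined. Let $\iota_2$ exchange $\gamma^+$ and $\gamma^-$. Both fix all other cells. Then $\iota_2\iota_1$ follows a run forwards on the plus cells and backwards on the minus cells, as in [13].

For a start $\gamma$, the orbit of the cell $c=\gamma^+=Kx$ has length $2\ell$. Its largest element is $c$, because $x$ decreases along the run. By the two cases above,
$$M\text{ does not halt}\iff(\iota_2\iota_1)^c(c)=c\ \text{ for every start cell }c.\tag{3}$$

*From cycles to shuffles.* Fix $z$ and the class of $x$ modulo $2^{28}Q^2$. Then $\psi$, if defined, yields a fixed state and multiplies $x$ by a fixed rational number whose denominator divides $2^{28}Q$. So the pairs exchanged by $\iota_1$ form a finite disjoint union of maps of the kind in Lemma 9. The same holds for $\iota_2$.

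Truncate both involutions, fixing each cell whose partner is not below $N$. The results are realized, by Lemmas 7 and 9. Their product $\theta$ is therefore simple. Let $\Theta=F\theta$ and $G=G_\theta$.

A start cell $c$ is untouched by $\theta_N$ for $N\le c$. For $N>c$ its whole orbit lies below $N$, and $\theta_N$ acts on that orbit as $\iota_2\iota_1$. Hence
$$\Theta_{2c}(c)=(\iota_2\iota_1)^c(c).\tag{4}$$

Let $A_N=\{c\}$ if $N=2c$ for a start cell $c$, and let $A_N$ be empty otherwise. The start cells form an arithmetic progression, and $A$ is the image of the top cell under the truncation of $2c-1\mapsto c$. So $H=\langle A\rangle_{230}$ is a shuffle.

For $n=16c$, $H_n$ is the 3-cycle on $(c,2),(c,3),(c,0)$. Its conjugate by $G_n$ is the 3-cycle on $(c,2),(c,3),(\Theta_{2c}(c),0)$. For all other $n$, $H_n$ is trivial. By (3) and (4),
$$GH=HG\iff M\text{ does not halt}.$$
Lemma 2 translates $GH$ and $HG$ into tight programs. ∎

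A finite set $S$ of examples of a program is *characteristic* for a learner if the learner returns an equivalent program on every finite sample of that program that contains $S$. The last step of the next proof is the argument of de la Higuera [10].

**Corollary 2** *Let $B$ be any computable function. For some $m$, there are inequivalent tight programs of size at most $m$ that agree on all lists of length at most $B(m)$. Consequently no learner, computable or not, has characteristic sets with lists of length at most $B(m)$ for all $m$ and all tight programs of size at most $m$.*

*Proof.* If the first claim failed, testing one list of distinct items of each length up to $B(m)$ would decide equivalence. Now take two programs as in the first claim. If both had such characteristic sets, their union would be a sample of both programs. The learner's answer on it would then be equivalent to both. ∎

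**Remark:** The algorithm of [14] assumes, beyond Definition 1, that programs are deterministic, that clause heads are distinct, and that non-recursive clauses call only builtins. Our tight programs violate the last condition. It can be restored at the expense of tightness, since the following clauses compute $f\cdot Th$.

```
p([]; []) ←        p([X|Xs]; O) ← p(Xs; _), q(Xs, [X]; O)
q([], W; W) ←      q([Y|Ys], [X|E]; O) ← q(Ys, [X|E]; _), c([X,Y], Ys; _, O)
c([], L; L, []) ←  c([A|As], L; [], O) ← c(As, L; U, Z), d([A|Z], U; O)
d([], U; U) ←      d([A|Z], []; O) ← d(Z, []; _), f([A|Z]; O)
                   d([A|Z], [B|U]; O) ← d(Z, [B|U]; _), h([A,B|U]; O)
```

With `[Y,X]` in place of `[X,Y]`, they compute $f\cdot Th\cdot s$, which is $f\rho$ for $h=\rho$. The family $\rho$ itself is computed by the first line with `app` in place of `q`. So the proof of Lemma 2 goes through. Undecidability and Corollary 2 therefore also hold for the pure programs that satisfy all three conditions.

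## 6. Conclusion

In this paper, we determined which permutations one-recursive list programs can perform without looking at the items. They perform exactly the logspace families, and programs of the form of `append` and `reverse` perform exactly the shuffles. Even in this smaller class, two programs can agree on all lists up to a length that no computable function of their size bounds, and still differ. The short examples that suffice for `reverse` thus give no guarantee for other programs of the same form.

We leave two directions open. (1) The folds in Theorem 3 are nested to a depth independent of $M$, but we do not know the least depth at which equivalence becomes undecidable. Nor do we know whether it is decidable for tight programs in which only recursive clauses make auxiliary calls. (2) We do not know whether the inverse of a shuffle is always a shuffle, that is, whether every tight program can be undone by another.

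## References

[1] R. Alur and P. Černý (2010), *Algorithmic verification of single-pass list processing programs*, arXiv:1007.4958.

[2] D.A. Barrington (1989), *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. Syst. Sci. **38**, pp. 150-164.

[3] J.-P. Bernardy, P. Jansson and K. Claessen (2010), *Testing polymorphic properties*, Proc. of ESOP'10.

[4] M. Bojańczyk (2023), *Folding interpretations*, Proc. of LICS'23, arXiv:2301.05101.

[5] M. Bojańczyk, G. Fabiański and R. Stefański (2026), *Polyregular equivalence is undecidable in higher-order types*, arXiv:2604.11935.

[6] J.H. Conway (1972), *Unpredictable iterations*, Proc. Number Theory Conference, Boulder, pp. 49-52.

[7] F.E. Fich, J.I. Munro and P.V. Poblete (1995), *Permuting in place*, SIAM J. Comput. **24**, pp. 266-278.

[8] P.C. Fischer, A.R. Meyer and A.L. Rosenberg (1968), *Counter machines and counter languages*, Math. Systems Theory **2**, pp. 265-283.

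[9] N. Glover and J. Hoffmann (2026), *LFPL: revisited and mechanized*, arXiv:2605.12893.

[10] C. de la Higuera (1997), *Characteristic sets for polynomial grammatical inference*, Machine Learning **27**, pp. 125-138.

[11] M. Hofmann (2003), *Linear types and non-size-increasing polynomial time computation*, Information and Computation **183**, pp. 57-85.

[12] N.D. Jones (1999), *LOGSPACE and PTIME characterized by programming languages*, Theoretical Computer Science **228**, pp. 151-174.

[13] J. Kari and N. Ollinger (2008), *Periodicity and immortality in reversible computing*, Proc. of MFCS'08.

[14] M.R.K. Krishna Rao (2005), *Learning recursive Prolog programs with local variables from examples*, Proc. Workshop on Approaches and Applications of Inductive Programming.

[15] C. McBride, *A polynomial testing principle*, manuscript, University of Strathclyde.

[16] A.R. Meyer and D.M. Ritchie (1967), *The complexity of loop programs*, Proc. ACM National Conference, pp. 465-469.

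[17] K. Morita (1996), *Universality of a reversible two-counter machine*, Theoretical Computer Science **168**, pp. 303-320.

[18] V. Nekrashevych (2019), *Simple groups of dynamical origin*, Ergodic Theory and Dynamical Systems **39**, pp. 707-732.
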